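# A Tight Trade-off between Label Precision and Sample Size for the Signed-Probe Family

Claude

*Autonomous unpublished manuscript*

## Abstract

The labels produced by a parameterized quantum circuit (PQC) are expectation values, and the experimenter chooses how precisely to measure them. Sample bounds based on covering numbers do not show how many examples can be saved by measuring more precisely.

Santolla [San26] recently introduced the signed-probe family, a one-qubit concept class with $p=\log n$ parameters and covering number $2^{\Theta(p\log p)}$. A label of precision $\eta$ carries $\log(1/\eta)$ bits, so one might expect precise labels to bring the number of examples down to $O(p)$.

We show that they do not. The distribution-free sample complexity of the family is
$$\Theta\!\left(\frac{p\log p}{\log\log\min\{p,1/\eta\}}\right).$$
More generally, we determine the minimax risk up to absolute constants as a function of sample size, precision and frequency width. At fixed accuracy, the same law holds with the number of measurement shots in place of $1/\eta$. For $\eta\le 1/p$ we also find accurate parameters in time $n^{O(\log\log n/\log\log\log n)}$, which is less than the size of any cover. All results are unconditional.

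## Contents

1. Introduction
2. Preliminaries
3. A Construction of Independent Probes
4. A Generalization Bound for the Signed-Probe Family
5. Proofs of the Main Theorems
6. Conclusion

## 1 Introduction

### 1.1 Background

In the Probably Approximately Correct (PAC) framework, a learner sees labeled inputs from an unknown distribution and must predict the labels of new ones. For a concept class induced by a PQC, the labels are real numbers obtained by repeated measurement. The data therefore have two costs: the number of examples and the precision of each label.

Covering numbers bound the first cost. By the results of Caro et al. [CHC+22], a circuit with $p$ parameters, each used $H$ times, can be learned to fixed accuracy from $O(p\log(pH))$ examples. This holds even for very coarse labels. We ask how much of this cost disappears when the labels become precise.

### 1.2 Established Bounds and New Results

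Barthe et al. [BRGD25] conjectured that PQCs with $p=\log n$ parameters have covers of polynomial size. Santolla [San26] refuted this with the *signed-probe family*
$$f_\alpha(s,b)=\cos\!\left(\frac{\pi b}{2}+\pi s\cdot\alpha\right),\qquad s\in\{\pm1\}^p,\quad b\in\{0,1\},$$
whose covering number is $n^{\Omega(\log\log n)}$. Senge [Sen26, §10.30.1] reports other circuits that shatter $\Omega(p\log p)$ inputs at constant margin. Neither result gives a lower bound for precise labels, because the low-order digits of one label may reveal many other labels.

Precision has been studied in other settings. Gan et al. [GHGR24] give learning guarantees for PQCs in which additional shots help only by a constant factor. Song, Zadik and Bruna [SZB21] learn a cosine of a linear form from $p+1$ examples when the inputs are Gaussian and the noise is exponentially small.

The closest precedents for our rate concern exact integer relations. Helmbold, Sloan and Warmuth [HSW92] found a $\log\log$ gap between their mistake bound for integer lattices and the VC dimension. Dubey and Liu [DL23], following Aliev et al. [AADO22], showed that an irredundant set of lattice generators in $\{-H,\dots,H\}^p$ has size $O(p\log(pH)/\log\log(pH))$. Their argument uses divisibility of determinants and does not apply to approximate equations. The matching constructions use large entries and give only $\Omega(p)$ when $H=1$.

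We allow each parameter to be used $H$ times, so that $H=1$ is Santolla's family. For $0\le\eta\le1/64$, put
$$\omega=\min\{pH,1/\eta\},\qquad D(\eta)=\frac{p\ln(pH)}{\ln\ln\omega}.$$
The risk of a learner is its expected squared $L^2$ error (Definition 5). Throughout, $p$ is sufficiently large.

**Theorem 1 (Minimax Risk of the Signed-Probe Family).** *For all $H,m\ge1$ and $0\le\eta\le1/64$, the minimax risk from $m$ examples with labels of precision $\eta$ is*
$$\Theta\!\left(\min\left\{1,\ \eta^2+\frac{D(\eta)}{m}\right\}\right).$$
*The implied constants are absolute.*

Thus labels with $k$ correct bits save a factor of order $\log k$, and the saving stops at $k\approx\log(pH)$. For $H=1$, even exact labels require $\Theta(p\log p/\log\log p)$ examples at fixed accuracy. The rate is not an effect of adversarial noise.

**Theorem 2 (Examples versus Shots).** *Fix $0<\varepsilon\le1/8$. If each label is the mean of $S$ independent measurement outcomes, then the number of examples needed for risk at most $\varepsilon^2$ is*
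$$\Theta\!\left(\frac{p\ln(pH)}{\ln\ln\min\{pH,64S\}}\right).$$

The saving also lets us find parameters faster than any cover can be listed.

**Theorem 3 (Learning below the Covering Number).** *Let $H=1$ and fix $\varepsilon>0$. For all sufficiently small $\eta\geq0$, there is a classical algorithm that uses $O(D(\eta))$ examples, runs in time $2^{O(D(\eta))}$, and outputs the parameters of a member of the family with risk at most $\varepsilon^2$. For $p=\log n$ and $\eta\le1/p$, its running time is $n^{O(\log\log n/\log\log\log n)}$.*

Section 2 fixes notation. Section 3 constructs the inputs used in the lower bounds. Section 4 proves the generalization bound, which is the main step. Section 5 derives the three theorems.

## 2 Preliminaries

### 2.1 The Signed-Probe Family

Fix $A\in\{1/4,1\}$, corresponding to the two parameter ranges in [San26].

**Definition 4 (Signed-Probe Family of Width $H$).** *Let $\mathcal X=\{-H,-H+2,\dots,H\}^p\times\{0,1\}$. The family consists of the functions*
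$$f_\alpha(s,b)=\cos\!\left(\frac{\pi b}{2}+\pi s\cdot\alpha\right),\qquad \alpha\in[0,A]^p.$$

It is realized by Santolla's one-qubit circuit with $pH$ trainable rotations, where each $\alpha_j$ is shared by $H$ of them. A single measurement has outcome $\pm1$ and mean $f_\alpha(s,b)$.

We have $|f_\alpha-f_\beta|\le\pi pH\|\alpha-\beta\|_\infty$. A grid of parameters therefore gives a $t$-cover in the supremum norm of size at most
$$(1+\pi pH/t)^p.\tag{1}$$

### 2.2 Learning from Imprecise Labels

**Definition 5 (Minimax Risk).** *A learner receives $m$ independent copies of a pair $(x,y)$, where $x$ has distribution $\nu$ on $\mathcal X$. The labels have precision $\eta$ if $|y-f_\alpha(x)|\le\eta$ always. The learner outputs any function $\hat f:\mathcal X\to\mathbb R$, and its risk is*
$$\mathbf E\,\|\hat f-f_\alpha\|_{L^2(\nu)}^2.$$
*The minimax risk is the infimum over learners of the worst risk over $\alpha$ and all such distributions of $(x,y)$.*

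### 2.3 Labels and Phases

Let $\mathbb T=\mathbb R/\mathbb Z$, and let $\|a\|$ be the distance from $a$ to the nearest integer. Put $d=p+1$ and $\bar\alpha=(\alpha/2,1/4)$. Viewing $x=(s,b)$ as a vector in $\mathbb Z^d$, we have
$$f_\alpha(x)=\cos(2\pi\,x\cdot\bar\alpha).$$
A label determines its phase only up to sign, so we use the pseudometric
$$\operatorname{dist}(a,a')=\min\{\|a-a'\|,\|a+a'\|\}.$$

**Lemma 6.** *For all $a,a'\in\mathbb T$,*
$$8\operatorname{dist}(a,a')^2\le|\cos2\pi a-\cos2\pi a'|\le2\pi\operatorname{dist}(a,a').$$

*Proof.* The middle term equals $2|\sin\pi(a+a')|\,|\sin\pi(a-a')|$. Now use $2\|z\|\le|\sin\pi z|\le\min\{1,\pi\|z\|\}$. □

## 3 A Construction of Independent Probes

We construct $\Omega(D(\eta))$ inputs whose labels, at precision $\eta$, reveal nothing about one another.

### 3.1 Elementary Identities

Choose a prime $r$ with $\sqrt p/8\le r\le\sqrt p/4$, and form $2r^2$ disjoint groups of eight parameters. Given $\gamma\in[0,1)^{2r^2}$, define $\alpha(\gamma)\in[0,1/4]^p$ by setting the parameters in group $j$ to $\gamma_j/4$ and all ungrouped parameters to $0$.

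Given $u\in\{0,\dots,H\}^{2r^2}$, define $s(u)$ by setting four entries in group $j$ to $2u_j-H$, for each $j$, and all remaining entries to $H$. Then $s(u)\cdot\alpha(\gamma)=2u\cdot\gamma$, so
$$f_{\alpha(\gamma)}(s(u),1)=-\sin(2\pi\,u\cdot\gamma).\tag{2}$$

The next lemma obtains large multiples of a phase from small coefficients. It uses disjoint recovery sets, an idea from majority-logic decoding and codes for private information retrieval [FVY15].

**Lemma 7 (Multiples of a Phase).** *There are vectors $u_{P,t}\in\{0,\dots,H\}^{2r^2}$, indexed by $P\in\mathbb F_r^2$ and integers $0\le t\le rH$, with the following property. For every choice of phases $w_P\in\mathbb T$, there is a $\gamma$ such that*
$$u_{P,t}\cdot\gamma\equiv t\,w_P\pmod 1\qquad\text{for all }P,t.$$

*Proof.* Index the coordinates by the $r^2$ points and the $r^2$ non-vertical lines of $\mathbb F_r^2$. Modulo $1$, set $\gamma_P=-w_P$ and $\gamma_L=\sum_{P\in L}w_P$.

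For a line $L$ through $P$, let $e_{P,L}$ be the indicator vector of the coordinate $L$ together with the points of $L\setminus\{P\}$. Then $e_{P,L}\cdot\gamma\equiv w_P$. The $r$ non-vertical lines through $P$ meet only at $P$, so these $r$ vectors have disjoint supports. Write $t=\sum_{L\ni P}t_L$ with integers $0\le t_L\le H$, and take $u_{P,t}=\sum_{L\ni P}t_Le_{P,L}$. □

### 3.2 The Construction

We store several digits in each phase, as in the classical proof that sinusoids have infinite VC dimension. Within each digit we store one sign per prime, using the Chinese remainder theorem as in [HSW92, DL23].

**Lemma 8 (Independent Probes).** *There are inputs $(x_v)_{v\in V}$ with $|V|=\Omega(D(\eta))$, and numbers $a_v\in[1/2,\sqrt3/2]$, such that for every $\sigma\in\{\pm1\}^V$ some $\gamma$ satisfies*
$$|f_{\alpha(\gamma)}(x_v)-\sigma_va_v|\le\eta\qquad\text{for all }v\in V.$$

*Proof.* Let $\mathcal P$ be the set of primes $\ell$ with $7\le\ell\le\max\{7,\frac1{10}\ln\omega\}$, and let $Q$ be their product. Chebyshev's estimates give
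$$|\mathcal P|=\Omega\!\left(\frac{\ln\omega}{\ln\ln\omega}\right),\qquad Q\le\max\{7,\omega^{1/7}\}.$$
Put $M=Q\lceil4\pi\omega\rceil$, and let $h$ be the largest integer with $QM^{h-1}\le rH$. For large $p$ we have $rH/Q\ge(pH)^{1/4}$. Since $\ln M=O(\ln\omega)$, it follows that $h\geq1$ and $h=\Omega(\ln(pH)/\ln\omega)$. Hence
$$V=\mathbb F_r^2\times\{0,\dots,h-1\}\times\mathcal P$$
has size $\Omega(D(\eta))$.

For $\ell\in\mathcal P$, put $\theta_\ell=\lfloor\ell/6\rfloor/\ell\in[1/12,1/6]$. Choose $t_\ell\in\{1,\dots,Q\}$ divisible by $Q/\ell$ and congruent to $\lfloor\ell/6\rfloor$ modulo $\ell$. For $v=(P,k,\ell)$, define
$$x_v=\big(s(u_{P,\,t_\ell M^k}),1\big),\qquad a_v=\sin2\pi\theta_\ell.$$

Given $\sigma$, let $w_{P,k}$ be the fractional part of $-\sum_{\ell}\sigma_{P,k,\ell}/\ell$. Apply Lemma 7 to the phases $w_P=\sum_kw_{P,k}M^{-k}$. Each $w_{P,k}$ is a multiple of $1/Q$, and $Q$ divides $M$. Therefore
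$$t_\ell M^kw_P\equiv-\sigma_v\theta_\ell+t_\ell\sum_{k'>k}w_{P,k'}M^{k-k'}\pmod1.$$
If $\omega=pH$, then $M>rH$, so $h=1$ and the last term vanishes. Otherwise $\omega=1/\eta$, and the last term lies between $0$ and $2Q/M\le\eta/(2\pi)$. In both cases (2) gives the claim. □

### 3.3 Probes in Superposition

Lemma 7 also shows that precision need not help at all for general PQCs. An upper bound of order $D(\eta)$ must therefore use the structure of the signed-probe family.

**Proposition 9.** *There is a PQC on $O(\log p)$ qubits, with $\operatorname{poly}(p)$ gates and each parameter used once, whose concept class takes every pattern of exact values $\pm1$ on some $\Omega(p\log p)$ inputs.*

*Proof.* Take $H=1$ and $h=\lfloor\log_2r\rfloor$. On input $(P,k)\in\mathbb F_r^2\times[h]$, prepare the uniform superposition of $|t\rangle$ for $0\le t<2^h$. For each group $j$, compute the bit $(u_{P,t})_j$ into an ancilla, apply the eight rotations $R_Z(\pi\alpha_i)$ of that group to the ancilla, and uncompute the bit. Apply the ungrouped rotations to the clean ancilla. Finally, apply the inverse Fourier transform and measure $Z$ on qubit $k$, after swapping it to a fixed position.

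For $\alpha=\alpha(\gamma)$, the state $|t\rangle$ acquires the phase $e^{2\pi itw_P}$, up to a global phase. If $w_P\in2^{-h}\mathbb Z$, the inverse Fourier transform returns $|2^hw_P\rangle$ exactly. The $r^2h$ bits read in this way can be chosen freely. □

## 4 A Generalization Bound for the Signed-Probe Family

Fix $0<\zeta\le1/16$, and put
$$\Gamma=d\ln(dH/\zeta),\qquad\Delta=\frac{\Gamma}{\ln\ln(1/\zeta)}\ge1.$$
Specifying all phases to precision $\zeta$ takes $O(\Gamma)$ bits. We show that it is cheaper to specify approximately which phases are small. The first tool is a random multiplier that is unlikely to send a phase close to any given point far from zero.

**Lemma 10 (Random Multipliers).** *Let $T\ge2$ be an integer and $\Lambda=(T!)^T$. Let $\lambda=t\,(T!)^k$, where $(t,k)$ is uniform on $\{1,\dots,T\}\times\{0,\dots,T-1\}$. Then $1\le\lambda\le\Lambda$. For all $a,z\in\mathbb T$ and $\rho>0$ with $\|a\|>3\Lambda\rho$,*
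$$\Pr\big[\|a+\lambda z\|\le\rho\big]\le2/T.$$

*Proof.* Call $(t,k)$ a hit at level $k$ if $\|a+t(T!)^kz\|\le\rho$. If no level has two hits, there are at most $T$ hits.

Otherwise, let $k$ be the lowest level with two hits $t>t'$. Then $\|(t-t')(T!)^kz\|\le2\rho$. Since $t-t'$ divides $T!$, every $\lambda$ at a higher level is a multiple of $(t-t')(T!)^k$. Such a $\lambda$ satisfies $\|\lambda z\|\le2\Lambda\rho$, so it is not a hit. Hence at most $2T$ of the $T^2$ pairs are hits. □

Fix $x_1,\dots,x_m\in\mathcal X$. For $\delta\in\mathbb T^d$, we say that a set $\mathcal Z\subseteq[m]$ *misplaces* the index $i$ if either

- $\|x_i\cdot\delta\|\le\zeta$ and $i\notin\mathcal Z$, or
- $\|x_i\cdot\delta\|>\sqrt\zeta$ and $i\in\mathcal Z$.

**Lemma 11 (Guessing the Small Phases).** *Suppose $\tau=16\sqrt{\Delta/m}\le1$. There is a random set $\mathcal Z\subseteq[m]$ such that, for every $\delta\in\mathbb T^d$,*
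$$\Pr[\mathcal Z\text{ misplaces at most }\tau m\text{ indices}]\ge e^{-\tau m}.$$

*Proof.* Let $\mu$ be the uniform probability measure on $\mathbb T^d$. For $J\subseteq[m]$, define the Bohr set
$$B(J,\rho)=\{z\in\mathbb T^d:\|x_i\cdot z\|\le\rho\text{ for all }i\in J\}.$$
If $\rho\ge\zeta$, this set contains the cube of radius $\zeta/(dH)$ about $0$. Thus
$$\mu(B(J,\rho))\ge e^{-\Gamma}.\tag{3}$$
Put $R=\lfloor(\frac12\ln(1/\zeta))^{1/13}\rfloor\ge1$. Then $\Gamma\le14\Delta\ln(R+1)$.

Suppose first that $R<4/\tau$. Then $\Gamma\le56\Delta/\tau\le\tau m$. Draw $W$ uniformly from $\mathbb T^d$, and let $\mathcal Z=\{i:\|x_i\cdot W\|\le2\zeta\}$. No index is misplaced when $W\in\delta+B([m],\zeta)$, so (3) proves the claim.

From now on assume $R\ge4/\tau$. Take $T=R^3$ in Lemma 10, and set
$$K=\Gamma/\ln R,\qquad\rho_k=(2\Lambda)^{T-k}\zeta\quad(0\le k\le T).$$
We have $K\le28\Delta\le m$. Since $\ln(3\Lambda)\le T^3$, we also have
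$$3\Lambda\rho_0\le e^{2T^4}\zeta\le e^{R^{13}}\zeta\le\sqrt\zeta.\tag{4}$$

*Step 1: the random set.* Choose $k\in[T]$ uniformly. Choose $J$ uniformly among the subsets of $[m]$ of size at most $K$. Draw $W_1,\dots,W_{R^2}$ independently and uniformly from $B(J,\rho_{k-1})$, and let
$$\mathcal Z=\{i:\|x_i\cdot W_j\|\le\rho_{k-1}\text{ for some }j\}.\tag{5}$$
This procedure does not depend on $\delta$.

*Step 2: a good choice of $k$ and $J$.* We pigeonhole over radii, in the spirit of Bourgain's regular Bohr sets [Bou99]. Fix $\delta$, let $I=\{i:\|x_i\cdot\delta\|\le\zeta\}$, and put $J_0=\emptyset$.

For $k=1,\dots,T$, start from $J=J_{k-1}$. As long as some $i\in I$ satisfies
$$\mu(B(J\cup\{i\},\rho_k))<\mu(B(J,\rho_k))/R,$$
add it to $J$. Call the final set $J_k$.

The numbers $\mu_k=\mu(B(J_k,\rho_k))$ are nonincreasing, with $\mu_0=1$ and $e^{-\Gamma}\le\mu_T\le R^{-|J_T|}$. Hence every $J_k$ has size at most $K$, and some $k$ satisfies $\mu_{k-1}/\mu_k\le e^{\Gamma/T}$.

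Fix this $k$, and write $B=B(J_k,\rho_k)$ and $B^+=B(J_k,\rho_{k-1})$. Since $J_{k-1}\subseteq J_k$,
$$\mu(B^+)\le\mu_{k-1}\le e^{\Gamma/T}\mu(B).\tag{6}$$

*Step 3: a distribution that depends on $\delta$.* Let $Y$ be uniform on $B$, let $\lambda$ be an independent multiplier from Lemma 10, and put $W=\delta+\lambda Y$.

If $i\in I$ and $\|x_i\cdot Y\|\le\rho_k$, then
$$\|x_i\cdot W\|\le\zeta+\Lambda\rho_k\le\rho_{k-1}.$$
Since $J_k\subseteq I$, it follows that $W$ always lies in $B^+$. The stopping rule for $J_k$ further gives
$$\Pr[\|x_i\cdot W\|\le\rho_{k-1}]\ge1/R\qquad\text{for all }i\in I.$$
If instead $\|x_i\cdot\delta\|>\sqrt\zeta$, the same probability is at most $2/R^3$. This follows from (4) and Lemma 10, after conditioning on $Y$.

Now form the set (5) from $R^2$ independent copies of $W$. Each index is misplaced with probability at most $\max\{e^{-R},2/R\}\le\tau/2$. By Markov's inequality, at most $\tau m$ indices are misplaced with probability at least $1/2$.

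*Step 4: change of measure.* For every nonzero integer $\lambda$, the map $z\mapsto\delta+\lambda z$ preserves $\mu$. Thus $\Pr[W\in U]\le\mu(U)/\mu(B)$ for every measurable $U$. By (6), the law of $W$ has density at most $e^{\Gamma/T}$ with respect to the uniform law on $B^+$. For $R^2$ copies, the density is at most $e^{\Gamma/R}$.

Step 1 therefore succeeds with probability at least $\frac12e^{-\Gamma/R}$ whenever it chooses the pair $(k,J_k)$. There are at most $T(em/K)^K$ pairs. Moreover $\Gamma/R\le K$, and $\ln(2T)\le K$ because $\Gamma\ge2R^{13}$. The overall success probability is at least
$$\frac{e^{-\Gamma/R}}{2T(em/K)^K}\ge e^{-K(3+\ln(m/K))}\ge e^{-3\sqrt{Km}}\ge e^{-\tau m}.$$
Here we used $3+\ln z\le3\sqrt z$ for $z\ge1$, and $9K\le256\Delta$. □

Fix the target $\alpha$. For $\beta\in[0,A]^p$, define
$$\mathrm{Near}_\beta=\{x:\operatorname{dist}(x\cdot\bar\beta,x\cdot\bar\alpha)\le\zeta\},\qquad
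\mathrm{Far}_\beta=\{x:\operatorname{dist}(x\cdot\bar\beta,x\cdot\bar\alpha)>\sqrt\zeta\}.$$
Let $\operatorname{err}(\beta)$ be the fraction of the sample inputs that lie outside $\mathrm{Near}_\beta$.

**Theorem 12 (Generalization Bound).** *For every distribution $\nu$ and $m$ independent inputs drawn from it,*
$$\mathbf E\sup_\beta\big[\nu(\mathrm{Far}_\beta)-\operatorname{err}(\beta)\big]\le36(\Delta/m)^{1/4}.$$

*Proof.* Put $\tau=16\sqrt{\Delta/(2m)}$. We may assume $\tau\le1$, since otherwise the claimed bound exceeds $1$.

We use symmetrization. Draw a second sample of size $m$, and let
$$\Phi=\sup_\beta\big[(\text{fraction of the second sample in }\mathrm{Far}_\beta)-\operatorname{err}(\beta)\big].$$
By Jensen's inequality, it suffices to bound $\mathbf E\Phi$. For each $i$ independently, swap the $i$-th points of the two samples with probability $1/2$. This does not change their joint distribution. Condition on the $2m$ points before the swaps.

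Let $\mathcal Z_+$ and $\mathcal Z_-$ be independent random sets given by Lemma 11 for these points. Let $\Psi$ be the fraction of the second sample with index outside $\mathcal Z_+\cup\mathcal Z_-$, minus the same fraction for the first sample. The sets are independent of the swaps, so Hoeffding's inequality gives $\Pr[\Psi\ge t]\le e^{-mt^2/2}$ for $t>0$.

Now fix the swaps and a $\beta$ attaining $\Phi$. With probability at least $e^{-4\tau m}$, each set $\mathcal Z_\pm$ misplaces at most $2\tau m$ indices for $\delta=\bar\beta\pm\bar\alpha$. Apart from these indices, the union contains every point in $\mathrm{Near}_\beta$ and no point in $\mathrm{Far}_\beta$. In that event $\Psi\ge\Phi-4\tau$. Averaging over the swaps gives
$$e^{-4\tau m}\Pr[\Phi\ge4\tau+t]\le e^{-mt^2/2}.$$
For $t=4\sqrt\tau$, the probability on the left is at most $e^{-4\tau m}\le1/(4\tau m)\le\tau$. Since $\Phi\le1$, we obtain $\mathbf E\Phi\le5\tau+4\sqrt\tau\le36(\Delta/m)^{1/4}$. □

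By Lemma 6, any $\beta$ chosen from the data therefore satisfies
$$\mathbf E\|f_\beta-f_\alpha\|_{L^2(\nu)}^2\le4\pi^2\zeta+4\,\mathbf E\operatorname{err}(\beta)+144(\Delta/m)^{1/4}.\tag{7}$$

## 5 Proofs of the Main Theorems

### 5.1 The Minimax Risk

*Proof of Theorem 1, lower bound.* Give each input $x_v$ of Lemma 8 the mass $q=\min\{1/|V|,1/(2m)\}$. Put the remaining mass on $(s(0),1)$, where every $f_{\alpha(\gamma)}$ vanishes, and label it $0$. Choose $\sigma$ uniformly, take the corresponding target, and label $x_v$ by $\sigma_va_v$.

With probability at least $1/2$, the input $x_v$ is absent from the sample. Given this event, $\sigma_v$ is independent of the data, so $\sigma_v\hat f(x_v)\le0$ with probability at least $1/2$. The error at $x_v$ is then at least $a_v-\eta\ge1/4$. The risk, averaged over $\sigma$, is therefore at least
$$|V|q/64=\Omega(\min\{1,D(\eta)/m\}).$$

By (2), there are also two targets with values $\eta$ and $-\eta$ at a common input. Concentrate $\nu$ there and use the label $0$. The risk is at least $\eta^2$ for one of the two targets. □

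*Proof of Theorem 1, upper bound.* The zero function has risk at most $1$, so we may assume $m\ge9$. Form nine disjoint batches of $m'=\lfloor m/9\rfloor$ examples. By a fixed rule, choose for each batch a $\beta$ such that $f_\beta$ is within $\eta$ of all its labels. Output the pointwise median $\hat f$ of the nine functions.

Take $\zeta=\frac12\omega^{-1/2}\le1/16$, so that $\Delta=O(D(\eta))$. On its own batch, each $\beta$ satisfies $|f_\beta-f_\alpha|\le2\eta$. Lemma 6 then gives $\operatorname{err}(\beta)=0$. We treat errors above and below $t_0=2\pi\sqrt\zeta$ separately.

*Large errors.* We adapt the analysis of majority votes in [AHLZ24]. Let $\psi(x)=\Pr[x\in\mathrm{Far}_\beta]$, where the probability is over one batch. For $0<t<1$, let $G=\{x:\psi(x)>t\}$, and suppose $\nu(G)>0$.

Let $N$ be the number of batch inputs in $G$. Given $N$, these inputs are independent draws from $\nu(\cdot\mid G)$, and all of them lie in $\mathrm{Near}_\beta$. Theorem 12 gives
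$$t\le\mathbf E\,\nu(\mathrm{Far}_\beta\mid G)\le36\,\mathbf E\left(\frac{2\Delta}{N+1}\right)^{1/4}\le36\left(\frac{2\Delta}{m'\nu(G)}\right)^{1/4}.$$
The middle bound is trivial when $N=0$. The last step uses Jensen's inequality and the binomial estimate $\mathbf E[1/(N+1)]\le1/(m'\nu(G))$.

Thus $\nu(\psi>t)=O(\Delta/(mt^4))$, and
$$\mathbf E_{x\sim\nu}\,\psi(x)^5=\int_0^15t^4\,\nu(\psi>t)\,dt=O(\Delta/m).$$
If $|\hat f(x)-f_\alpha(x)|>t_0$, then $x\in\mathrm{Far}_\beta$ for at least five of the nine independent batches. This has probability at most $\binom95\psi(x)^5$. Over the data and a fresh input $x$, we obtain
$$\Pr[|\hat f(x)-f_\alpha(x)|>t_0]=O(\Delta/m).\tag{8}$$

*Small errors.* Let $8\eta<t\le t_0$, and fix a $(t/4)$-cover as in (1). Let $g$ be an element of the cover closest to $f_\beta$. The set $\{|g-f_\alpha|>t/2\}$ contains $\{|f_\beta-f_\alpha|>t\}$ and contains no input of the batch.

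Among $N'$ fixed sets, the probability that the batch misses one of mass greater than $z$ is at most $N'e^{-m'z}$. The largest missed set therefore has expected mass at most $(1+\ln N')/m'$. A union bound over the batches gives
$$\Pr[|\hat f(x)-f_\alpha(x)|>t]=O\big(p\ln(pH/t)/m\big).\tag{9}$$

Finally, (8) and (9) give
$$\mathbf E\|\hat f-f_\alpha\|_{L^2(\nu)}^2=\int_0^22t\Pr[|\hat f(x)-f_\alpha(x)|>t]\,dt\le64\eta^2+O\!\left(\frac{\zeta\Gamma+\Delta}{m}\right).$$
Since $\zeta\Gamma\le\Delta=O(D(\eta))$, the theorem follows. □

### 5.2 Measurement Shots

*Proof of Theorem 2.* We begin with the upper bound. If $S$ is bounded in terms of $\varepsilon$, minimize the empirical squared loss over an $(\varepsilon/2)$-cover. The excess expected loss equals the squared $L^2$ error. By (1), Hoeffding's inequality and a union bound, $O(p\ln(pH))$ examples suffice.

For larger $S$, take $\zeta=\max\{S^{-1/8},1/(pH)\}$, and let $\beta$ minimize the empirical squared loss over $[0,A]^p$. Each label has conditional variance at most $1/S$, so the triangle inequality gives
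$$\mathbf E\,\frac1m\sum_i\big(f_\beta(x_i)-f_\alpha(x_i)\big)^2\le\frac4S.$$
By Lemma 6, every input outside $\mathrm{Near}_\beta$ contributes at least $64\zeta^4$ to the sum. Hence $\mathbf E\operatorname{err}(\beta)\le S^{-1/2}$. For $S$ and $p$ large in terms of $\varepsilon$, (7) shows that $O(\Delta)$ examples suffice. This is the claimed order.

For the lower bound, apply Lemma 8 with $\eta=1/(64S)$. Let $\nu$ be uniform on the $x_v$, and let $\sigma$ be uniform.

The relative entropy between $\pm1$ variables with means $a'$ and $a$ is at most $(a'-a)^2/(1-a^2)$. The $S$ outcomes at $x_v$ therefore have relative entropy at most $4S\eta^2\le1$ from $S$ independent outcomes of mean $\sigma_va_v$. Their relative entropy from the equal mixture of the two product laws with means $\pm a_v$ is then at most $1+\ln2<2$. This mixture does not depend on $\sigma$. Hence the mutual information between $\sigma$ and the data is at most $2m$.

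Suppose the risk is at most $\varepsilon^2\le1/64$. A wrong sign at $x_v$ causes an error of at least $1/4$. The signs of $\hat f(x_v)$ thus recover $\sigma$ with an expected fraction of at most $1/4$ errors. The $\sigma_v$ are independent, so Fano's inequality and concavity of the binary entropy $h_2$ bound the mutual information below by
$$|V|\big(\ln2-h_2(1/4)\big)\ge|V|/8.$$
Thus $m\ge|V|/16$. □

### 5.3 Finding the Parameters

We use the following case of a theorem of Dadush and Kun [DK16]. Given a rational lattice basis and a rational target in $\mathbb R^k$, one can find a lattice point whose $\ell_\infty$-distance to the target is at most twice the minimum. The algorithm is deterministic and takes time $2^{O(k)}$ times a polynomial in the input length.

To keep the output inside $[0,A]^p$, we use a dyadic covering of the cube, as in [EHN11].

*Proof of Theorem 3.* Let $\zeta$ be a power of two in $[6\omega^{-1/2},12\omega^{-1/2}]$. For small $\eta$ and large $p$, (7) shows that it suffices to find $\beta\in[0,A]^p$ with $\operatorname{err}(\beta)=0$ on $m=O(D(\eta))$ examples.

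Read each label to within $1/\omega$, clip it to $[-1,1]$, and approximate its arccosine divided by $2\pi$. By Lemma 6, this yields rationals $\theta_i$ of $O(\log p)$ bits with
$$\operatorname{dist}(x_i\cdot\bar\alpha,\theta_i)\le\zeta/6.$$

Let $\xi=2^{-k_0}A$, where $k_0=O(\log p)$ is least such that $\xi\le\zeta/(3p)$. Consider the intervals $[2^k\xi,2^{k+1}\xi]$ for $0\le k\le k_0-2$, together with their reflections about $A/2$. They cover $[\xi,A-\xi]$. Each remains inside $[0,A]$ when dilated by a factor of two about its centre.

Enumerate all signs $\sigma\in\{\pm1\}^m$ and all choices of one interval per parameter, with centres $c_j$ and half-lengths $l_j$. For each choice, consider the system
$$|\beta_j-c_j|\le l_j\quad(j\le p),\qquad|x_i\cdot\bar\beta-\sigma_i\theta_i-z_i|\le\zeta/3\quad(i\le m)$$
in the unknowns $\beta\in\xi\mathbb Z^p$ and $z\in\mathbb Z^m$.

At least one system is feasible. Indeed, rounding $\alpha$ to a grid point of $[\xi,A-\xi]^p$ changes each phase by at most $p\xi/2\le\zeta/6$.

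After each inequality is divided by its right-hand side, a system asks for a lattice point within $\ell_\infty$-distance $1$ of a target in dimension $p+m$. For a feasible system, the algorithm of [DK16] finds a solution with all right-hand sides doubled. Output the first such $\beta$ found. It lies in $[0,A]^p$, and
$$\operatorname{dist}(x_i\cdot\bar\beta,x_i\cdot\bar\alpha)\le2\zeta/3+\zeta/6<\zeta\qquad\text{for all }i.$$

The total time is $2^m(2k_0)^p\,2^{O(p+m)}$. This is $2^{O(D(\eta))}$, because $p\log\log p=O(D(\eta))$. □

## 6 Conclusion

We determined how much label precision is worth for the signed-probe family. The logarithm of the covering number gives the right sample complexity for coarse labels. Precision $\eta$ reduces it by a factor of order $\log\log\min\{pH,1/\eta\}$. The upper bound comes from the group structure of the phases, and Proposition 9 shows that the saving can vanish when the same probes are applied in superposition.

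Two questions remain open. We have not proved that the running time in Theorem 3 is optimal, and we do not know whether accurate parameters can be found in time polynomial in $n$. It would also be useful to know whether the saving persists for one-qubit circuits with a fixed order of trainable rotations and arbitrary input-dependent gates between them.
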